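# Sharp Stochastic Comparisons of Order Statistics from Dependent and Heterogeneous Modified Proportional Hazard Rate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the order statistics of two modified proportional hazard rate samples of size $n$ that share a baseline, a tilt parameter $\alpha$ and a strict Archimedean survival copula with generator $\psi$. First, for each $k\le n-1$, weak supermajorization of the parameters orders the $k$th order statistics if and only if $\psi/(\alpha+(1-\alpha)\psi)$ is log-concave. Second, under two further monotonicity conditions, both automatic for completely monotone generators, the whole vectors of order statistics are ordered. Third, for log-concave $\psi$, $\alpha\le1$ and $2\le k\le 2(n-1)/3$, we replace weak supermajorization by a strictly weaker condition. For the second-order statistic with $n\ge4$, this condition is necessary and sufficient when the second parameter vector is a truncation of the first, and in particular when it is constant. An example shows that this fails for $n=3$.

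**Keywords:** Order statistics; Archimedean copula; Majorization; Modified proportional hazard rate model; Elementary symmetric polynomials.

**MSC 2010:** 60E15, 90B25, 60K10.

## 1. Introduction

Write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered values of lifetimes $X_1,\dots,X_n$. A system that tolerates $k-1$ component failures stops at time $X_{k:n}$. The case $k=2$ describes a fail-safe system, and also the price paid in a second-price reverse auction.

For independent observations with proportional hazards, Pledger and Proschan (1971) showed that majorization of the parameters orders each order statistic. Proschan and Sethuraman (1976) ordered the whole vector of order statistics. Barbour et al. (1991) and Hu (1995) extended this to scale families with a decreasing hazard rate $h$ such that $xh(x)$ increases. Bon and Păltănea (2006) found the exact condition for an independent exponential sample to dominate a homogeneous one in its $k$th order statistic: the common rate must be at least the $k$th symmetric mean of the rates. They also gave sufficient conditions for other independent scale families.

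Under Archimedean dependence, Fang et al. (2016), Li et al. (2016) and Hazra et al. (2024) obtained sufficient conditions for ordering second-order statistics. Lv (2024) used the weaker $p$-larger order, assuming that the marginal survival function is log-convex in the logarithm of its parameter. That assumption fails in the model below. You et al. (2023) studied redundancy allocation in $k$-out-of-$n$ systems. Recently, Arab et al. (2026) gave sufficient conditions for general order statistics under an Archimedean distributional copula, and Torrado (2026) compared coherent systems with Schur-convex or Schur-concave distortion functions.

The modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018) combines proportional hazards with the tilt of Marshall and Olkin (1997). Its survival function is
$$\frac{\alpha\overline F^{\lambda}(x)}{1-\overline\alpha\,\overline F^{\lambda}(x)},\qquad \alpha,\lambda>0,\quad\overline\alpha=1-\alpha. \tag{1}$$
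Consider two samples $\boldsymbol X,\boldsymbol Y$ from this model, with parameter vectors $\boldsymbol\lambda,\boldsymbol\mu$, a common tilt $\alpha$ and a common strict Archimedean survival copula with generator $\psi$. Theorem 1 of Niu (2022) shows that, for log-concave $\psi$ and $\alpha\le1$,
$$\boldsymbol\lambda\overset{\rm w}{\succeq}\boldsymbol\mu\ \Longrightarrow\ X_{2:n}\ge_{\rm st}Y_{2:n}. \tag{2}$$
It is stated there for random sample sizes, a point discussed in Remark 1. See also Yan and Niu (2023); our references to numbered statements are to the arXiv version.

We improve (2) in three ways.

1. **The condition on the copula.** For each $k\le n-1$, weak supermajorization orders the $k$th order statistics exactly when $\psi/(\alpha+\overline\alpha\psi)$ is log-concave (Theorem 1).
2. **The conclusion.** If, in addition, $\psi$ is $(n+1)$-monotone and an analogue of the condition on $xh(x)$ holds, the vectors of order statistics are ordered (Theorem 2).
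3. **The condition on the parameters.** For log-concave $\psi$, $\alpha\le1$ and $2\le k\le2(n-1)/3$, a strictly weaker condition suffices (Theorem 3).

The third result is the main one. For example, under the hypotheses of (2) on $\psi$ and $\alpha$, with $n\ge4$ and $\boldsymbol\mu=(\mu,\dots,\mu)$, it gives
$$X_{2:n}\ge_{\rm st}Y_{2:n}\iff \mu^2\ge\binom n2^{-1}\sum_{i<j}\lambda_i\lambda_j. \tag{3}$$
The threshold of Bon and Păltănea therefore remains exact for all these copulas and tilts. The restriction $n\ge4$ cannot be removed.

Section 2 collects definitions and lemmas. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 lists the remaining questions.

## 2. Preliminaries

Monotonicity is meant in the weak sense. Parameter vectors have positive coordinates, and $\mathcal I_+$ is the set of those arranged increasingly.

**Definition 1.** For random variables or random vectors, $\boldsymbol U\ge_{\rm st}\boldsymbol V$ means that $\mathbb E\,\Phi(\boldsymbol U)\ge\mathbb E\,\Phi(\boldsymbol V)$ for every bounded, measurable, coordinatewise increasing $\Phi$.

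**Definition 2.** We write $\boldsymbol x\overset{\rm w}{\succeq}\boldsymbol y$ (weak supermajorization) if $\sum_{i\le j}x_{i:n}\le\sum_{i\le j}y_{i:n}$ for $j=1,\dots,n$. If the totals are also equal, we write $\boldsymbol x\overset{\rm m}{\succeq}\boldsymbol y$.

**Lemma 1** (Marshall et al., 2011, Sections 2.B and 5.A). *Let $\boldsymbol x\overset{\rm w}{\succeq}\boldsymbol y$.*

*(i) Up to permutation, $\boldsymbol y$ is obtained from $\boldsymbol x$ in finitely many steps. Each step raises a coordinate or is a transfer, which replaces $(x_i,x_j)$ by a pair with the same sum and $x_i\le x_i'\le x_j'\le x_j$.*

*(ii) The relation is preserved when an increasing concave function is applied to all coordinates.*

**Definition 3.** A *truncation* of $\boldsymbol\lambda$ is a vector $\boldsymbol\lambda^{a,b}$ with coordinates $\min\{\max\{\lambda_i,a\},b\}$, where $0<a\le b$.

The vector $\boldsymbol\lambda$ itself and all constant vectors are truncations of $\boldsymbol\lambda$.

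Let $e_k(\boldsymbol\nu)=\sum_{|S|=k}\prod_{i\in S}\nu_i$. A *$\boldsymbol\nu$-weighted $j$-subset* of a finite set $I$ is a random $j$-element subset taking the value $S$ with probability proportional to $\prod_{i\in S}\nu_i$. The next lemma is a known form of the monotonicity theorem of Efron (1965). We include a short proof.

**Lemma 2.** *For $1\le j\le|I|$, weighted subsets $S_{j-1}$ and $S_j$ of sizes $j-1$ and $j$ can be coupled so that $S_{j-1}\subset S_j$.*

**Proof.** Fix $i\in I$, and let $E_l$ be the $l$th elementary symmetric polynomial of the other weights. Then
$$\mathbb P(i\in S_j)=\frac{\nu_iE_{j-1}}{\nu_iE_{j-1}+E_j}.$$
Newton's inequality $E_{j-1}^2\ge E_{j-2}E_j$ shows that this is at least $\mathbb P(i\in S_{j-1})$. Couple the two events so that $i\in S_{j-1}$ implies $i\in S_j$. The remaining parts are weighted subsets of $I\setminus\{i\}$ whose sizes are equal or differ by one. Take them equal in the first case, and use induction on $|I|$ in the second. ∎

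Put
$$H(x)=\log\frac{e^x-\overline\alpha}{\alpha},\qquad x\ge0.$$
Then (1) equals $\exp\{-H(-\lambda\log\overline F(x))\}$. The following estimate is uniform in the tilt.

**Lemma 3.** *Let $0<\alpha\le1$. Define $L$ by $L(H(x))=xH'(x)$, and put $B(\eta)=3\{1-\exp(1-e^{\eta/3})\}$. For $\eta>0$ and $\Delta\ge0$,*
$$\frac{L(\eta+\Delta)}{L(\eta)}\le1+\frac{3(e^{\Delta/3}-1)}{B(\eta)}. \tag{4}$$

**Proof.** We first show that $L'/L\le1/B$. Let $\eta=H(x)$. Then $x\le\eta$ and $\overline\alpha e^{-x}=(e^{\eta-x}-1)/(e^\eta-1)$. Differentiation gives
$$\frac{L'(\eta)}{L(\eta)}=\frac{1-\overline\alpha(1+x)e^{-x}}{x}=\frac{e^\eta\tau(x)+1}{e^\eta-1},\qquad \tau(x)=\frac{1-(1+x)e^{-x}}x .$$
We have $x^2\tau'(x)=(1+x+x^2)e^{-x}-1$. The right side vanishes at $0$, increases on $(0,1)$ and then decreases to $-1$. So $\tau$ increases up to the unique positive root $x_0$ of $e^x=1+x+x^2$ and decreases afterwards.

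Since $e^{7/4}<5.76<1+\frac74+\frac{49}{16}$, we have $x_0>7/4$. The maximum $\tau_0=\tau(x_0)=x_0e^{-x_0}$ therefore satisfies
$$1/\tau_0=1+x_0+1/x_0>3.3 .$$
Write $y=e^{\eta/3}$. Then $B'(\eta)=ye^{1-y}\le1$, so $B(\eta)\le\eta$.

If $\eta\le x_0$, then $\tau(x)\le\tau(\eta)$, and hence $L'/L\le1/\eta\le1/B$.

If $\eta\ge x_0$, then $L'/L\le1/A$, where $A(\eta)=(e^\eta-1)/(\tau_0e^\eta+1)$. Here $A(x_0)=x_0\ge B(x_0)$. As $\tau_0e^\eta\ge x_0>7/4$ and $A<1/\tau_0$,
$$A'=\Big(\frac1{\tau_0}-A\Big)\frac{\tau_0e^\eta}{\tau_0e^\eta+1}\ge\frac7{11}(3.3-A).$$
Thus $A'+\frac7{11}A\ge2.1$, whereas
$$B'+\tfrac7{11}B=\tfrac{21}{11}+\big(y-\tfrac{21}{11}\big)e^{1-y}\le\tfrac{21}{11}+e^{-21/11}<2.1 .$$
So $e^{7\eta/11}(A-B)$ increases on $[x_0,\infty)$, and $A\ge B$ there. This proves $L'/L\le1/B$.

Now let $M(\Delta)$ be the right side of (4). The function $(3-B(\eta))e^{\eta/3}=3ye^{1-y}$ decreases, so
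$$\frac{M(\Delta)}{M'(\Delta)}=3-(3-B(\eta))e^{-\Delta/3}\le B(\eta+\Delta).$$
Hence $(\log M)'(\Delta)\ge(\log L)'(\eta+\Delta)$. Integrating from $0$ gives (4). ∎

We now describe the dependence structure.

**Definition 4.** A *strict generator* is a continuous, strictly decreasing bijection $\psi:[0,\infty)\to(0,1]$, with inverse $\phi$. Put $f_j=(-1)^j\psi^{(j)}$. The generator is *$d$-monotone* if $f_0,\dots,f_{d-2}$ exist and are nonnegative on $(0,\infty)$, and $f_{d-2}$ is decreasing and convex. It is *completely monotone* if this holds for all $d$.

We use the following facts from Williamson (1956) and McNeil and Nešlehová (2009). The function $\psi(\sum_{i\le n}\phi(u_i))$ is a copula exactly when $\psi$ is $n$-monotone. In that case
$$\psi(z)=\int_{(0,\infty)}(v-z)_+^{n-1}\,\sigma(dv),\qquad z>0, \tag{5}$$
for a positive measure $\sigma$, and there is a positive random vector $\boldsymbol Z$ with
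$$\mathbb P(Z_1>z_1,\dots,Z_n>z_n)=\psi(z_1+\dots+z_n).$$
If $\psi$ is $(n+1)$-monotone, then $\boldsymbol Z$ has density $f_n(z_1+\dots+z_n)$, where $f_n$, defined by a right derivative, is decreasing.

Throughout, $n\ge2$ and $\psi$ is strict and $n$-monotone. We write $\rho=-\log\psi$ and $r=\rho'$.

**Lemma 4.** *If $2\le k\le2(n-1)/3$, then $\psi^{1/3}$ is convex and $f_ke^{\rho/3}$ is positive and decreasing.*

**Proof.** Put $p=n-1$, so that $p\ge3$ and $p-k\ge p/3\ge1$. By (5) and Minkowski's inequality, $\psi^{1/p}$ is convex. Hence so is its power $\psi^{1/3}$.

Let $M_q(z)=\int_{v>z}(v-z)^q\sigma(dv)>0$. By the Cauchy–Schwarz inequality, $M_q/M_{q+1}$ decreases in $q=0,\dots,p-1$. The function $f_k$ is a constant multiple of $M_{p-k}$ and is locally Lipschitz. Almost everywhere,
$$-\frac{f_k'}{f_k}=(p-k)\frac{M_{p-k-1}}{M_{p-k}}\ge(p-k)\frac{M_{p-1}}{M_p}=\frac{p-k}p\,r\ge\frac r3 .\qquad∎$$

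For $\boldsymbol t\in(0,\infty)^m$ with $m\le n$, let $D(\boldsymbol t)=\#\{i\le m:Z_i\le t_i\}$. The next lemma adapts the pairwise argument of Pledger and Proschan (1971).

**Lemma 5.** *If $\boldsymbol t\overset{\rm w}{\succeq}\boldsymbol t'$, then $D(\boldsymbol t)\le_{\rm st}D(\boldsymbol t')$.*

**Proof.** Raising a coordinate increases $D$. By Lemma 1 and exchangeability, it remains to treat a transfer with $t_1\le t_1'\le t_2'\le t_2$.

Let $E$ be the event that $Z_i\le t_i$ for a prescribed number of indices $3\le i\le m$. By inclusion–exclusion, $\mathbb P(E,Z_1>z_1,Z_2>z_2)=v(z_1+z_2)$ for some function $v$. So the transfer does not change the probability that $E$ occurs and both $Z_1,Z_2$ exceed their thresholds. The probability that $E$ occurs and at least one exceeds its threshold falls by
$$v(t_1)+v(t_2)-v(t_1')-v(t_2')=\mathbb P(E,\ t_1<Z_1\le t_1',\ Z_2\le t_2'-t_1)\ge0 .$$
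The order thus holds conditionally on each such $E$, and hence unconditionally. ∎

## 3. Usual stochastic order of order statistics from dependent and heterogeneous observations

Fix $\alpha>0$ and a continuous distribution function $F$ with $F(0)=0$. From now on, $X_i$ and $Y_i$ follow (1) with parameters $\lambda_i$ and $\mu_i$, and both samples have the survival copula generated by $\psi$.

Define
$$g(x)=\phi\big(e^{-H(x)}\big),\qquad\text{so that}\qquad g^{-1}(z)=\log\Big(\overline\alpha+\frac\alpha{\psi(z)}\Big). \tag{6}$$
When $\psi$ is differentiable, $g'(x)=H'(x)/r(g(x))$.

The increasing map $-\log\overline F$ and its generalized inverse preserve all the comparisons below. We may therefore take $\overline F(x)=e^{-x}$ and $X_i=g^{-1}(Z_i)/\lambda_i$. Let $X_{k:m}$ be the $k$th smallest of $X_1,\dots,X_m$, with $X_{k:m}=\infty$ for $k>m$. Then
$$\mathbb P(X_{k:m}\le x)=\mathbb P\big(D(g(\lambda_1x),\dots,g(\lambda_mx))\ge k\big). \tag{7}$$

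The sample sizes $N_1,N_2$ take values in $\{0,\dots,n\}$ and are independent of $\boldsymbol X,\boldsymbol Y$, respectively. Two observations reduce random sizes to fixed ones.

* **(R1)** If $\boldsymbol\lambda\in\mathcal I_+$ and $\boldsymbol\lambda\overset{\rm w}{\succeq}\boldsymbol\mu$, the same relation holds between the first $m$ coordinates. Indeed, deleting coordinates of $\boldsymbol\mu$ can only increase the sum of its $j$ smallest ones.
* **(R2)** If $X_{k:m}\ge_{\rm st}Y_{k:m}$ for all $m$ and $N_1\le_{\rm st}N_2$, then $X_{k:N_1}\ge_{\rm st}Y_{k:N_2}$. Indeed, $\mathbb E\,\Phi(X_{k:m})$ decreases in $m$ for increasing $\Phi$. The same holds for vectors of order statistics.

Our first theorem identifies the exact condition on the copula and the tilt.

**Theorem 1.** *The following are equivalent.*

*(i) The function $\psi/(\alpha+\overline\alpha\psi)$ is log-concave; equivalently, $g$ is concave.*

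*(ii) For all $1\le k\le n$, $\boldsymbol\lambda\in\mathcal I_+$, $\boldsymbol\mu$ and $N_1\le_{\rm st}N_2$,*
$$\boldsymbol\lambda\overset{\rm w}{\succeq}\boldsymbol\mu\ \Longrightarrow\ X_{k:N_1}\ge_{\rm st}Y_{k:N_2}.$$

*(iii) There is a $k\le n-1$ such that $X_{k:n}\ge_{\rm st}Y_{k:n}$ whenever $\boldsymbol\lambda\overset{\rm m}{\succeq}\boldsymbol\mu$.*

**Proof.** The two forms of (i) are equivalent by (6). If (i) holds, then (R1) and Lemma 1(ii) give
$$(g(\lambda_ix))_{i\le m}\overset{\rm w}{\succeq}(g(\mu_ix))_{i\le m}$$
for all $m$ and $x>0$. Lemma 5, (7) and (R2) yield (ii).

Statement (ii) implies (iii), because the law of $X_{k:n}$ is symmetric in $\boldsymbol\lambda$.

Assume (iii) and fix $a,b>0$. Let $\boldsymbol\lambda$ begin with $(a,b)$ and $\boldsymbol\mu$ with $(\frac{a+b}2,\frac{a+b}2)$. Complete both vectors with $k-1$ coordinates equal to $1/\varepsilon$ and $n-k-1$ coordinates equal to $\varepsilon$. Letting $\varepsilon\to0$ in (7) at $x=1$ gives
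$$\psi\big(g(a)+g(b)\big)\ge\psi\big(2g(\tfrac{a+b}2)\big).$$
So the continuous function $g$ is midpoint concave, and hence concave. ∎

**Remark 1.** If $\psi$ is log-concave and $\alpha\le1$, then $\overline\alpha+\alpha/\psi$ is log-convex. Thus Theorem 1 contains (2).

The random-size statement in Niu (2022, Theorem 1) assumes $N_1\ge_{\rm st}N_2$ and also allows decreasing parameter vectors. Both points need correction, even for independent exponential variables. For the first, take $\boldsymbol\lambda=\boldsymbol\mu$, $N_1=3$ and $N_2=2$. For the second, take $\boldsymbol\lambda=(3,2,1)$, $\boldsymbol\mu=(2,2,2)$ and $N_1=N_2=2$.

Condition (i) also admits positively dependent models whose generators are not log-concave.

**Example 1.** For the Ali–Mikhail–Haq generator $\psi(z)=(1-\theta)/(e^z-\theta)$ with $0\le\theta<1$,
$$g(x)=\log\Big(1+\frac{1-\theta}\alpha(e^x-1)\Big). \tag{8}$$
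This is concave exactly when $\alpha\le1-\theta$.

For the Frank generator with $\theta>0$, we have $-\phi'(u)=\theta/(e^{\theta u}-1)$. With $u=e^{-H(x)}$ and $c=\overline\alpha/\alpha$, this gives $g'(x)=\theta u(1+cu)/(e^{\theta u}-1)$. So $g$ is concave exactly when
$$1+\frac{cu}{1+cu}\ge\frac{\theta u}{1-e^{-\theta u}},\qquad0<u\le1 .$$
The left side is concave, the right side is convex, and they agree at $0$. It suffices to test $u=1$, so (i) is equivalent to $\alpha\le2-\theta/(1-e^{-\theta})$.

The next theorem compares all the order statistics jointly.

**Theorem 2.** *Suppose that $\psi$ is $(n+1)$-monotone, $g$ is concave and $xg'(x)$ is increasing. If $\boldsymbol\lambda\in\mathcal I_+$ and $N_1\le_{\rm st}N_2$, then*
$$\boldsymbol\lambda\overset{\rm w}{\succeq}\boldsymbol\mu\ \Longrightarrow\ (X_{1:N_1},\dots,X_{n:N_1})\ge_{\rm st}(Y_{1:N_2},\dots,Y_{n:N_2}).$$

**Proof.** By (R1) and (R2), we may work with a fixed sample size, again called $n$. Construct both samples from the same $\boldsymbol Z$. Raising a parameter lowers the corresponding lifetime. By Lemma 1, it therefore suffices to treat one transfer, with $\lambda_1\le\mu_1\le\mu_2\le\lambda_2$.

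Put
$$G_i(x)=g(\mu_ix)\quad(i=1,2),\qquad K_1(x)=g(\lambda_1x),\qquad K_2=G_1+G_2-K_1 .$$
Since $xg'(x)$ increases,
$$0<K_1'\le G_1'\le G_2'\le K_2'. \tag{9}$$
Since $g$ is concave, $K_2(x)\ge g(\lambda_2x)$. The variables $V_i=K_i^{-1}(Z_i)$ thus satisfy $V_1=X_1$ and $V_2\le X_2$, while $Y_i=G_i^{-1}(Z_i)$.

Condition on $Z_3,\dots,Z_n$. Then $(Z_1,Z_2)$ has a density $p(z_1+z_2)$ with $p$ decreasing, so $u(y)=\int_y^\infty p$ is decreasing and convex. For $0<s\le t$,
$$\mathbb P(V_{1:2}\in ds,\ V_{2:2}>t)=J_K(s,t)\,ds,$$
where
$$J_K(s,t)=K_1'(s)\,u\big(K_1(s)+K_2(t)\big)+K_2'(s)\,u\big(K_2(s)+K_1(t)\big).$$
Write $\Sigma=(K_1+K_2)/2$, $\delta=(K_2-K_1)/2$, $y=\Sigma(s)+\Sigma(t)$ and $d=\delta(t)-\delta(s)$. Then
$$J_K(s,t)=\Sigma'(s)\,[u(y-d)+u(y+d)]+\delta'(s)\,[u(y-d)-u(y+d)].$$
Both brackets are nonnegative and increasing in $d\ge0$.

Replacing $K$ by $G$ leaves $\Sigma$ unchanged. By (9), it lowers $\delta'(s)$ and $d$ and keeps them nonnegative. Hence $J_K(s,t)\ge J_G(s,t)$, with equality when $t=s$.

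The two minima therefore have the same law, and given the minimum, $V_{2:2}$ is stochastically larger than $Y_{2:2}$. It follows that, conditionally on $Z_3,\dots,Z_n$,
$$(X_{1:2},X_{2:2})\ge(V_{1:2},V_{2:2})\ge_{\rm st}(Y_{1:2},Y_{2:2}).$$
The other observations coincide in the two samples, and the full vector of order statistics is an increasing function of the ordered pair. Integrating over $Z_3,\dots,Z_n$ completes the proof. ∎

For completely monotone generators this leads to a characterization of weak supermajorization.

**Corollary 1.** *Let $\psi$ be log-convex and $(n+1)$-monotone, for example completely monotone, and let $g$ be concave. The following are equivalent:*

*(i) $\boldsymbol\lambda\overset{\rm w}{\succeq}\boldsymbol\mu$;*

*(ii) $(X_{1:n},\dots,X_{n:n})\ge_{\rm st}(Y_{1:n},\dots,Y_{n:n})$;*

*(iii) $X_{k:n}\ge_{\rm st}Y_{k:n}$ for every $k$.*

**Proof.** The derivative of $xH'(x)$ has the sign of $1-\overline\alpha(1+x)e^{-x}>0$, and $r$ decreases. So $xg'(x)=xH'(x)/r(g(x))$ increases, and Theorem 2 gives (i)⇒(ii). Clearly (ii)⇒(iii).

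Since $\rho$ is concave, $\rho(z)/z$ has a finite limit $\kappa$ at infinity. From $\rho(g(x))=H(x)\sim x$ and $g(x)=O(x)$, we get $\kappa>0$ and $g(x)\sim x/\kappa$. By the union bound, $\mathbb P(X_{k:n}>x)$ lies between $1$ and $\binom n{k-1}$ times $\psi\big(\sum_{i\le n-k+1}g(\lambda_{i:n}x)\big)$. Hence
$$\lim_{x\to\infty}-\frac1x\log\mathbb P(X_{k:n}>x)=\sum_{i\le n-k+1}\lambda_{i:n},$$
which proves (iii)⇒(i). ∎

**Remark 2.** Matching the minima and comparing the conditional maxima is the idea of Proschan and Sethuraman (1976). The two conditions on $g$ correspond to those of Barbour et al. (1991) and Hu (1995). For completely monotone $\psi$, one could also obtain Theorem 2 from the independent case by conditioning on a frailty. The proof above needs no frailty and so also covers negative dependence.

The extra order of monotonicity in Theorem 2 cannot simply be dropped.

**Example 2.** Let $n=2$ and $\alpha=1$. Let $\psi(z)=1-z$ on $[0,\frac12]$ and $\psi(z)=\frac12e^{1-2z}$ afterwards. This generator is convex and log-concave. Also $g'(x)=\max\{e^{-x},\frac12\}$, so both conditions on $g$ hold. The support of $\boldsymbol Z$ is $\{\boldsymbol z\ge0:z_1+z_2\ge\frac12\}$.

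Take $\boldsymbol\lambda=(1,3)$, $\boldsymbol\mu=(2,2)$ and the symmetric increasing function $\Phi(\boldsymbol x)=g(2x_1)+g(2x_2)$. Then $\Phi(\boldsymbol Y)\ge\frac12$ almost surely. But when $\boldsymbol Z$ is near $(0,\frac12)$, $\Phi(\boldsymbol X)$ is near $1-2^{-2/3}<\frac12$. So the joint ordering fails.

## 4. Usual stochastic order beyond weak supermajorization

For a single order statistic, weak supermajorization can be relaxed.

**Theorem 3.** *Let $2\le k\le n$, and assume one of the following:*

*(a) $\psi$ is log-concave, $0<\alpha\le1$ and $k\le2(n-1)/3$;*

*(b) $\psi(z)=(1-\theta)/(e^z-\theta)$ with $0\le\theta<1$ and $0<\alpha\le1-\theta$.*

*Then the following statements hold.*

*(i) Let $\boldsymbol\lambda\in\mathcal I_+$ and $N_1\le_{\rm st}N_2$. If some truncation $\boldsymbol\nu$ of $\boldsymbol\lambda$ satisfies*
$$e_k(\boldsymbol\lambda)\le e_k(\boldsymbol\nu)\quad\text{and}\quad\boldsymbol\nu\overset{\rm w}{\succeq}\boldsymbol\mu, \tag{10}$$
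*then $X_{k:N_1}\ge_{\rm st}Y_{k:N_2}$.*

*(ii) Suppose also that $f_k(0+)<\infty$, which is automatic for $k=2$ and in case (b). If $\boldsymbol\mu$ is a truncation of $\boldsymbol\lambda$, then*
$$X_{k:n}\ge_{\rm st}Y_{k:n}\iff e_k(\boldsymbol\lambda)\le e_k(\boldsymbol\mu).$$

**Proof.** In both cases $g$ is concave and continuously differentiable, and $f_k$ is positive, continuous and decreasing.

*Step 1: a two-point inequality.* Put $w_T(z)=\int_0^zf_k(T-\zeta)\,d\zeta$. We claim that
$$\frac{w_T(g(a))}{a\,g'(a)}\le\frac{w_T(g(b))}{b\,g'(b)}\qquad\text{for }0<a\le b,\quad T\ge g(a)+g(b). \tag{11}$$

In case (a), put $s=g(a)$, $t=g(b)$, $\eta=\rho(s)$, $\Delta=\rho(t)-\rho(s)$ and $y=T-s$. Then $y\ge t\ge s$, and $r$ is increasing. By Lemma 4, $f_k(y+\zeta)\le f_k(y)e^{-r(s)\zeta/3}$ for $\zeta\ge0$. Hence
$$r(s)w_T(s)=r(s)\int_0^sf_k(y+\zeta)\,d\zeta\le3f_k(y)\big(1-e^{-sr(s)/3}\big).$$
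The convex function $\psi^{1/3}$ lies above its tangent at $s$. Evaluating at $0$ gives $sr(s)/3\le e^{\eta/3}-1$, and therefore
$$r(s)w_T(s)\le f_k(y)B(\eta). \tag{12}$$

Next, Lemma 4, the convexity of $\rho$ and $y\ge t$ give
$$f_k(y-\zeta)\ge f_k(y)e^{\{\rho(y)-\rho(y-\zeta)\}/3}\ge f_k(y)e^{\{\rho(t)-\rho(t-\zeta)\}/3},\qquad0\le\zeta\le t-s .$$
Integrating and using $r(t)\ge r(t-\zeta)$, we get
$$r(t)\{w_T(t)-w_T(s)\}\ge f_k(y)\int_0^{t-s}r(t-\zeta)e^{\{\rho(t)-\rho(t-\zeta)\}/3}d\zeta=3f_k(y)(e^{\Delta/3}-1). \tag{13}$$
From (12), (13), $r(t)\ge r(s)$ and Lemma 3,
$$\frac{r(t)w_T(t)}{r(s)w_T(s)}\ge1+\frac{3(e^{\Delta/3}-1)}{B(\eta)}\ge\frac{L(\eta+\Delta)}{L(\eta)} .$$
This is (11), because $ag'(a)=L(\eta)/r(s)$ and $bg'(b)=L(\eta+\Delta)/r(t)$.

In case (b), $\psi(z)=(1-\theta)\sum_{j\ge1}\theta^{j-1}e^{-jz}$, so $e^{-\zeta}f_k(T-\zeta)$ increases in $\zeta$. Its weighted average $w_T(z)/(e^z-1)$ over $[0,z]$ then increases in $z$. By (8), $(e^{g(x)}-1)/x$ increases, and so does $1/g'(x)$. Multiplying these three factors gives (11).

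*Step 2: the smallest and largest parameters.* Fix $m$ with $k\le m\le n$. For $\boldsymbol\nu\in(0,\infty)^m$, put
$$t_i=g(\nu_i),\qquad\gamma_i=g'(\nu_i),\qquad T=\sum_{i\le m}t_i,\qquad P(\boldsymbol\nu)=\mathbb P(D(\boldsymbol t)\ge k).$$
The function $P$ is symmetric and continuously differentiable. Let $q_i=\partial_iP(\boldsymbol\nu)/\partial_ie_k(\boldsymbol\nu)$. We claim that
$$q_1\ge q_m\qquad\text{when }\nu_1\le\dots\le\nu_m. \tag{14}$$

For $|S|=k-1$, let $\Omega_S=\prod_{j\in S}[0,t_j]$. By inclusion–exclusion,
$$\mathbb P\big(\{j\le m:Z_j\le t_j\}=S\big)=\int_{\Omega_S}f_{k-1}\Big(T-\sum_{j\in S}z_j\Big)d\boldsymbol z .$$
Adding these probabilities, over all $S\not\ni i$, to $P$ gives the probability that $Z_j\le t_j$ for at least $k-1$ indices $j\ne i$. That probability does not depend on $\nu_i$. Differentiating, we obtain
$$\partial_iP=\gamma_i\sum_{S\not\ni i,\ |S|=k-1}R(S)\prod_{j\in S}\nu_j,\qquad R(S)=\frac1{\prod_{j\in S}\nu_j}\int_{\Omega_S}f_k\Big(T-\sum_{j\in S}z_j\Big)d\boldsymbol z .$$
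(Arab et al., 2026, Proposition 3.14, give the analogous formula for distributional copulas.) Thus $q_i=\gamma_i\,\mathbb E R(S)$, where $S$ is a $\boldsymbol\nu$-weighted $(k-1)$-subset of $\{1,\dots,m\}\setminus\{i\}$.

Let $|S'|=k-2$, and write $R_l=R(S'\cup\{l\})$ for $l\notin S'$. If $l<l'$ lie outside $S'$, then $T-\sum_{j\in S'}z_j\ge t_l+t_{l'}$ on $\Omega_{S'}$. Apply (11) with this quantity in place of $T$, and integrate over $\Omega_{S'}$. The result is
$$\gamma_{l'}R_l\le\gamma_lR_{l'}. \tag{15}$$
If $k=m$, taking $S'=\{2,\dots,m-1\}$ proves (14).

If $k<m$, use Lemma 2 to couple weighted subsets of $\{2,\dots,m-1\}$ of sizes $k-2$ and $k-1$ as $S'$ and $S'\cup\{J\}$. Conditioning on whether the index $m$, respectively $1$, is selected shows that

* $q_1$ is a convex combination of $\gamma_1\mathbb ER_m$ and $\gamma_1\mathbb ER_J$;
* $q_m$ is a convex combination of $\gamma_m\mathbb ER_1$ and $\gamma_m\mathbb ER_J$.

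By (15) and $\gamma_1\ge\gamma_J\ge\gamma_m$, we have pointwise
$$\gamma_1R_m\ge\gamma_mR_1,\qquad\gamma_1R_m\ge\gamma_JR_m\ge\gamma_mR_J,$$
$$\gamma_1R_J\ge\gamma_JR_1\ge\gamma_mR_1,\qquad\gamma_1R_J\ge\gamma_mR_J .$$
Each of the two numbers making up $q_1$ is therefore at least each of the two making up $q_m$. This proves (14).

*Step 3: truncation.* Let $\boldsymbol\lambda\in\mathcal I_+$ have length $m$. We claim that
$$e_k(\boldsymbol\lambda)\le e_k(\boldsymbol\lambda^{a,b})\ \Longrightarrow\ P(\boldsymbol\lambda)\le P(\boldsymbol\lambda^{a,b}). \tag{16}$$
If $b\ge\lambda_m$, this follows from the coordinatewise monotonicity of $P$. Otherwise the hypothesis forces $\lambda_1<a\le b<\lambda_m$.

On $[\lambda_1,a]\times[b,\lambda_m]$, the difference quotients of $(u,v)\mapsto e_k(\boldsymbol\lambda^{u,v})$ in each variable lie between two positive constants. Moreover,
$$e_k(\boldsymbol\lambda^{\lambda_1,v})\le e_k(\boldsymbol\lambda)\le e_k(\boldsymbol\lambda^{a,v}).$$
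Hence there is a decreasing Lipschitz function $u:[b,\lambda_m]\to[\lambda_1,a]$, with $u(\lambda_m)=\lambda_1$, such that $e_k$ is constant along the path $\boldsymbol\nu(v)=\boldsymbol\lambda^{u(v),v}$.

For almost every $v$, a coordinate with $\nu_i'(v)<0$ equals $\nu_1(v)$, and a coordinate with $\nu_i'(v)>0$ equals $\nu_m(v)$. Also $\sum_i\partial_ie_k\,\nu_i'=0$. By symmetry and (14),
$$\frac d{dv}P(\boldsymbol\nu(v))=\sum_iq_i\,\partial_ie_k\,\nu_i'=(q_m-q_1)\sum_{i:\,\nu_i'>0}\partial_ie_k\,\nu_i'\le0 .$$
Therefore $P(\boldsymbol\lambda)\le P(\boldsymbol\lambda^{u(b),b})\le P(\boldsymbol\lambda^{a,b})$, which is (16).

*Step 4: proof of (i).* Let $\boldsymbol\nu$ be as in (10). The ratios $c_i=\nu_i/\lambda_i$ decrease in $i$. For $k\le m\le n$,
$$\frac{e_k(\nu_1,\dots,\nu_m)}{e_k(\lambda_1,\dots,\lambda_m)}=\mathbb E\prod_{i\in S_k}c_i,$$
where $S_k$ is a $\boldsymbol\lambda$-weighted $k$-subset of $\{1,\dots,m\}$. A weighted $k$-subset of $\{1,\dots,m+1\}$ is a mixture of $S_k$ and $S_{k-1}\cup\{m+1\}$. Under the coupling $S_{k-1}\subset S_k$, the second choice gives a product no larger than the first. So the displayed ratio decreases in $m$, and by (10) it is at least $1$ for every $m$.

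We may thus apply (16) to the first $m$ coordinates of $x\boldsymbol\lambda$ and $x\boldsymbol\nu$, for each $x>0$. Since $\boldsymbol\nu\in\mathcal I_+$, Theorem 1 compares $\boldsymbol\nu$ with $\boldsymbol\mu$. Together these give
$$P(x\lambda_1,\dots,x\lambda_m)\le P(x\nu_1,\dots,x\nu_m)\le P(x\mu_1,\dots,x\mu_m).$$
Now (7) and (R2) prove (i).

*Step 5: proof of (ii).* Sufficiency follows from (i) after relabelling. The value $f_k(0+)$ is finite in case (b). For $k=2$ in case (a), it is finite because log-concavity gives $f_2\le r^2\psi$ with $r$ increasing.

In both cases $g(x)\sim cx$ as $x\to0$, where $c=1/(\alpha r(0+))\in(0,\infty)$. With $t_j=g(\lambda_jx)$ and $|S|=k$,
$$\mathbb P(X_j\le x,\ j\in S)=\int_{\Omega_S}f_k\Big(\sum_{j\in S}z_j\Big)d\boldsymbol z\sim f_k(0+)(cx)^k\prod_{j\in S}\lambda_j .$$
Requiring one more event $X_l\le x$ replaces the integrand by $f_k(\sum z_j)-f_k(t_l+\sum z_j)$, so the probability becomes $o(x^k)$. The Bonferroni inequalities then give
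$$\mathbb P(X_{k:n}\le x)\sim f_k(0+)(cx)^k\,e_k(\boldsymbol\lambda).$$
The same holds for $\boldsymbol Y$. Hence $X_{k:n}\ge_{\rm st}Y_{k:n}$ forces $e_k(\boldsymbol\lambda)\le e_k(\boldsymbol\mu)$. ∎

**Remark 3.** Weak supermajorization is the case $\boldsymbol\nu=\boldsymbol\lambda$ of (10). For a constant vector $\boldsymbol\mu$, it requires $\mu$ to be at least the arithmetic mean of $\boldsymbol\lambda$. Condition (10) holds as soon as
$$\mu\ge\Big\{e_k(\boldsymbol\lambda)\Big/\binom nk\Big\}^{1/k}.$$
By Maclaurin's inequality, this is strictly weaker for every nonconstant $\boldsymbol\lambda$. The threshold, and its exactness for independent exponential variables, are due to Bon and Păltănea (2006).

For $k=2$, case (a) consists of the assumptions of Niu (2022, Theorem 1) on $\psi$ and $\alpha$, together with $n\ge4$. This proves (3). Part (ii) also covers multiple-outlier samples with the same group sizes and group parameters $\lambda_1\le\mu_1\le\mu_2\le\lambda_2$.

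**Example 3.** Take the setting of Niu (2022, Example 1): $n=4$, $\alpha=0.8$, $\psi(z)=\exp\{10(1-e^z)\}$ and $\boldsymbol\lambda=(0.2,0.4,0.8,1.3)$. Here $e_2(\boldsymbol\lambda)=2.38$. The truncation $\boldsymbol\mu=(0.4,0.4,0.8,1)$ has $e_2(\boldsymbol\mu)=2.4$, so $X_{2:4}\ge_{\rm st}Y_{2:4}$. Weak supermajorization fails, since $\sum\lambda_i=2.7>2.6=\sum\mu_i$.

The gain can be arbitrarily large. For $\boldsymbol\lambda=(1,1,1,M)$ and constant $\boldsymbol\mu$, (2) needs $\mu\ge(M+3)/4$, while the exact condition is $\mu\ge\sqrt{(M+1)/2}$.

The last example shows that (3) fails for $n=3$.

**Example 4.** Let $Q(v)=1+v+v^2/2$. Let $\psi$ be the continuous function with $\psi(0)=1$ that is proportional to
$$Q\big(\tfrac5{13}(1-z)\big)\ \text{on }[0,1],\qquad e^{-5z/13}\ \text{on }[1,2],\qquad Q(6-z)\ \text{on }[2,6],\qquad e^{-z}\ \text{on }[6,\infty).$$
The ratio $Q'/Q$ decreases strictly on $[0,\infty)$, with values $1$ at $0$ and $5/13$ at $4$. So $r$ is continuous and increasing, and $\psi$ is log-concave.

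The function $\psi''$ is positive and decreasing on each piece, and continuous at $1$ and $6$. At $2$, the ratio $\psi''/\psi$ drops from $25/169$ to $13/169$. Hence $\psi$ is $3$-monotone.

Take $\alpha=1$. On $I=[\rho(1),\rho(2)]$ we have $g(x)=c+\frac{13}5x$, where $c=1-\frac{13}5\rho(1)>0$. For $\boldsymbol\lambda\in I^3$, the numbers $t_i=g(\lambda_i)$ lie in $[1,2]$. Since $\psi$ is quadratic on $[2,6]$,
$$\mathbb P(X_{2:3}>1)=\sum_{i<j}\psi(t_i+t_j)-2\psi(t_1+t_2+t_3)=C-\psi''(3)\,e_2(\boldsymbol t)$$
for a constant $C$. Moreover,
$$e_2(\boldsymbol t)=3c^2+\tfrac{26}5\,c\,e_1(\boldsymbol\lambda)+\big(\tfrac{13}5\big)^2e_2(\boldsymbol\lambda).$$
Choose $\boldsymbol\lambda\in I^3$ nonconstant, and let $\boldsymbol\mu\in I^3$ be the constant vector with $e_2(\boldsymbol\mu)=e_2(\boldsymbol\lambda)$. Then $e_1(\boldsymbol\lambda)>e_1(\boldsymbol\mu)$, so $\mathbb P(X_{2:3}>1)<\mathbb P(Y_{2:3}>1)$.

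## 5. Concluding remarks

For every order statistic except the maximum, Theorem 1 determines the strict generators and tilts under which weak supermajorization gives the usual stochastic order. Under the additional hypotheses of Theorem 2, the comparison extends to every increasing symmetric function of the lifetimes. For fail-safe systems with at least four components, a log-concave generator and $\alpha\le1$, Theorem 3 gives the best homogeneous lower bound on reliability within the model. Its parameter depends on neither the copula nor the tilt.

We have not settled whether Theorem 2 needs the monotonicity of $xg'(x)$, or whether the range $k\le2(n-1)/3$ in Theorem 3(a) is optimal for $k\ge3$. When $\boldsymbol\mu$ is not a truncation of $\boldsymbol\lambda$, we have shown only that (10) is sufficient.
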